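# The sharp range of the rank-4 property for symplectic pseudospectra, and rank bounds beyond it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider perturbations $e^\Omega A$ of a complex symplectic matrix $A$, where $\Omega$ is Hamiltonian of Frobenius norm $\varepsilon$. Guglielmi, Kressner and Lubich derived a differential equation for maximizing the modulus of a simple eigenvalue off the unit circle. They showed that its stationary points have rank at most 4 if $\varepsilon$ is small enough, depending on $A$. We prove this for every $A$ and every $\varepsilon\le\pi\sqrt2$, and show that the constant is optimal in dimensions $n\ge6$. For arbitrary $\varepsilon$, stationary points with a nonzero multiplier, which include the local maximizers, have rank at most $\min\{4\lceil\varepsilon/(\pi\sqrt2)\rceil,150\lceil\varepsilon^{2/3}\rceil\}$. The exponent $2/3$ is optimal for such stationary points. Finally, the two symplectic stability distances, measured by $\|\Omega\|_F$, never exceed $\pi$, and every perturbation attaining one of them has rank at most 2.

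**Key words.** Symplectic pseudospectrum, low-rank extremizer, matrix exponential, distance to instability.

**AMS subject classifications.** 15A18, 15A60, 65F15, 65K05

## 1. Introduction

Let $n=2d$ and $J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix}$. A matrix $A\in\mathbb C^{n\times n}$ is *symplectic* if $A^*JA=J$, and $\Omega$ is *Hamiltonian* if $J\Omega$ is hermitian, or equivalently $\Omega^*=J\Omega J$. With perturbations measured in the Lie algebra, the symplectic $\varepsilon$-pseudospectrum of $A$ is
$$\widetilde\Lambda_\varepsilon(A)=\{\lambda:\ \lambda\text{ is an eigenvalue of }e^\Omega A,\ \Omega\text{ Hamiltonian},\ \|\Omega\|_F\le\varepsilon\}.$$

For unstructured, real and Hamiltonian pseudospectra, extremal perturbations are projections of rank-one matrices and therefore have low rank [GL11, GL13, GKL15]; see [NP26] for a recent survey. The symplectic case was studied by Guglielmi, Kressner and Lubich [GKL14]. Let $\lambda$ be a simple eigenvalue of $e^\Omega A$ with $|\lambda|\ne1$, and let $x,y$ be unit left and right eigenvectors with $c=x^*y>0$. Write $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$, and let $\Pi(Z)=\frac12(Z+JZ^*J)$ be the orthogonal projection onto the Hamiltonian matrices. Their ascent equation for $|\lambda|$ [GKL14, (3.7)] is
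$$\dot\Omega=d\exp_{\Omega^*}(G)-\gamma\Omega,\qquad G=\Pi(xy^*),\qquad\gamma=\langle G,\Omega\rangle/\|\Omega\|_F^2,\tag{1.1}$$
where $d\exp_\Omega(Z)=\int_0^1e^{t\Omega}Ze^{-t\Omega}\,dt$. By a *stationary point* we always mean a Hamiltonian $\Omega\neq0$ at which the right-hand side of (1.1) vanishes for such a $\lambda$. We call it *regular* if $\gamma\ne0$.

Although $G$ has rank at most 2, the integral $d\exp_{\Omega^*}(G)$ need not have low rank. Theorem 3.7 of [GKL14] shows that stationary points have rank at most 4 for sufficiently small $\varepsilon=\|\Omega\|_F$. The proof obtains uniqueness from the implicit function theorem, so the admissible range is unspecified and depends on $A$. Remark 3.1 there reports rank 4 in experiments with large $\varepsilon$ as well. We know of no later extension of the theorem.

We show that the rank-4 property holds for all $A$ and all $n$ exactly when $\varepsilon\le\pi\sqrt2$ (Theorems 2.3 and 2.4). For larger $\varepsilon$ we bound the rank of regular stationary points independently of $A$ and $n$, with the optimal order $\varepsilon^{2/3}$ (Theorem 3.2 and Section 3.3). We also treat the two nearness problems of [GKL14], in the following form.

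(A) *If $A$ has no unimodular eigenvalue, minimize $\|\Omega\|_F$ over Hamiltonian $\Omega$ for which $e^\Omega A$ has one.*

(B) *If all eigenvalues of $A$ are unimodular, minimize $\|\Omega\|_F$ over Hamiltonian $\Omega$ for which $e^\Omega A$ is a limit of symplectic matrices with a non-unimodular eigenvalue.*

Both minima are at most $\pi$, and so always lie within the rank-4 range. The minimizers even have rank at most 2 (Theorem 4.1).

Section 2 deals with the rank-4 property, Section 3 with perturbations of arbitrary size, and Section 4 with the nearness problems.

We use the orthogonal decomposition $\mathbb C^n=E_+\oplus E_-$, where $E_\pm=\ker(J\mp iI)$. For Hamiltonian $Z$,
$$Z^*w=\pm iJZw,\qquad\|Z^*w\|=\|Zw\|\qquad(w\in E_\pm).\tag{1.2}$$
A hermitian Hamiltonian matrix anticommutes with $J$. It therefore maps $E_\pm$ into $E_\mp$, and its spectrum is symmetric about 0.

A vector $v$ is *neutral* if $v^*Jv=0$. Left and right eigenvectors of a symplectic matrix for a non-unimodular eigenvalue are neutral. For the matrix $G=\frac12(xy^*+Jyx^*J)$ in (1.1), this gives
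$$\langle G,G^*\rangle=c^2/2>0.\tag{1.3}$$

The next lemma collects known facts; see [Ka76] for (a), [HLW06, Sect. III.4] for (b), and Böttcher and Wenzel [BW08] for (c).

**Lemma 1.1.**

(a) *In the setting of (1.1), for Hamiltonian $Z$, the derivative of $\log|\lambda|$ along $e^{tZ}e^\Omega A$ at $t=0$ is $\langle G,Z\rangle/c$.*

(b) *The derivative of $\exp$ at $\Omega$ is $Z\mapsto d\exp_\Omega(Z)e^\Omega$. The map $d\exp_\Omega$ has adjoint $d\exp_{\Omega^*}$. It is singular exactly when two eigenvalues of $\Omega$ differ by a nonzero integer multiple of $2\pi i$.*

(c) *All complex square matrices satisfy $\|[X,Y]\|_F\le\sqrt2\,\|X\|_F\|Y\|_F$.*

By Schur's inequality, singularity in (b) forces $\|\Omega\|_F\ge\pi\sqrt2$. In the case of equality, $\Omega$ is normal of rank 2, with nonzero eigenvalues $\pm\pi i$.

## 2. Rank-4 property

After rescaling $G$, a regular stationary point solves
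$$\Omega=\int_0^1G_t\,dt,\qquad G_t=e^{t\Omega^*}Ge^{-t\Omega^*}.\tag{2.1}$$
We first study (2.1) for arbitrary Hamiltonian matrices $\Omega$ and $G$.

### 2.1. The kernel of a solution

The main step is to detect null vectors of $\Omega$ from the two endpoint values of the integrand.

**Lemma 2.1.** *Let the Hamiltonian matrices $\Omega,G$ satisfy (2.1), with $\|\Omega\|_F\le\pi\sqrt2$. If $w\in E_+\cup E_-$ and $G_0w=G_1w=0$, then $\Omega w=0$.*

*Proof.* Put $X=\Omega/4$, $Y=X^*$, $C=G_{1/2}/4$ and $S(z)=\sinh(z)/z$. Let $\mathcal A$ and $\mathcal B$ be the commuting operators of left and right multiplication by $Y$, and let $\sigma=\mathcal A+\mathcal B$, $\delta=\mathcal A-\mathcal B$. Equation (2.1) becomes
$$X=\int_{-1/2}^{1/2}e^{4t\delta}C\,dt=S(\delta)\cosh(\delta)\,C.$$
Hence the matrix $U=\sigma\cosh(\delta)\,C$ satisfies
$$S(\delta)U=YX+XY=:U_0,\qquad S(\sigma)U=\tfrac12\big(\sinh(2Y)C+C\sinh(2Y)\big).$$
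We have $G_0=4e^{-2Y}Ce^{2Y}$ and $G_1=4e^{2Y}Ce^{-2Y}$. The hypothesis and (1.2) thus give $Ce^{\pm2Y}w=0$ and $w^*e^{\pm2Y}C=0$, so that $w^*(S(\sigma)U)w=0$. Applying the identity
$$S(\sigma)-S(\delta)=\int_0^1(\cosh t\sigma-\cosh t\delta)\,dt=2\int_0^1\sinh(t\mathcal A)\sinh(t\mathcal B)\,dt$$
to $U$, we obtain
$$\|Xw\|^2+\|Yw\|^2=-2\int_0^1t^2\,(Xw)^*S(tY)\,U\,S(tY)(Yw)\,dt.$$
Since $\|Xw\|=\|Yw\|$, it suffices to prove
$$\|U\|_2\int_0^1t^2\|S(tY)\|_2^2\,dt<1.\tag{2.2}$$

Write $X=P+N$ with $P$ hermitian and $N$ skew-hermitian. Put $\beta=\|P\|_F$, $\alpha=\|N\|_F$ and $\rho^2=\pi^2/8$, so that $\alpha^2+\beta^2\le\rho^2$. As $P$ is Hamiltonian, its spectrum is symmetric and $\|P\|_2^2\le\beta^2/2$.

We first estimate $U$. From $U_0=2(P^2-N^2)$ we get $\|U_0\|_2\le2\rho^2-\beta^2$ and
$$\delta U_0=-2[P,N^2]-2[N,P^2].$$
The two terms are orthogonal, the first being skew-hermitian and the second hermitian. For a semidefinite matrix $D$, diagonalization shows $\|[D,Z]\|_F\le\|D\|_2\|Z\|_F$. Therefore
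$$\|\delta U_0\|_F^2\le4\alpha^4\beta^2+\alpha^2\beta^4\le4\rho^4\beta^2.$$
By Lemma 1.1(c), the operator $\delta$ has norm at most $\sqrt2\rho=\pi/2$ with respect to $\|\cdot\|_F$. The Taylor coefficients of $z/\sinh z$ have as their absolute values those of $z/\sin z$. Since $U=S(\delta)^{-1}U_0$, it follows that
$$\|U-U_0\|_F\le\frac{\pi/2-1}{\pi/2}\,\|\delta U_0\|_F\le\Big(1-\frac2\pi\Big)\frac{\pi^2}4\,\beta\le0.9\,\beta.$$
Consequently
$$\|U\|_2\le u(\beta):=2.47+0.9\beta-\beta^2\le2.7.\tag{2.3}$$

Next we estimate $S(tY)$ for $0\le t\le1$. The hermitian part of $Y^2$ is $P^2+N^2\le\frac12\beta^2I$, so
$$\big\|I+\tfrac16t^2Y^2\big\|_2^2\le1+\tfrac16t^2\beta^2+\tfrac1{36}t^4\rho^4\le1+\tfrac16t^2\beta^2+0.043\,t^4.$$
Also $\|I+\frac16t^2Y^2\|_2\le1+\rho^2/6\le1.21$. The remaining terms of the series for $S(tY)$ have total norm at most
$$t^4\,\frac{\rho^4/120}{1-\rho^2/42}\le0.014\,t^4.$$
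Thus $\|S(tY)\|_2^2\le1+\frac16t^2\beta^2+0.08\,t^4$, and
$$3\int_0^1t^2\|S(tY)\|_2^2\,dt\le1.04+0.1\beta^2.\tag{2.4}$$
By (2.3) and (2.4), three times the left-hand side of (2.2) is at most
$$1.04\,u(\beta)+0.27\beta^2=2.5688+0.936\beta-0.77\beta^2<2.86.$$
This proves (2.2). ∎

### 2.2. The rank bound

**Proposition 2.2.** *If the Hamiltonian matrices $\Omega,G$ satisfy (2.1) and $\|\Omega\|_F\le\pi\sqrt2$, then $\operatorname{rank}\Omega\le2\operatorname{rank}G$.*

*Proof.* Let $r=\operatorname{rank}G$. By Lemma 2.1, it is enough to show that each of the spaces
$$\mathcal N_\pm=E_\pm\cap\ker G_0\cap\ker G_1$$
has dimension at least $d-r$.

Integrating $\dot G_t=[\Omega^*,G_t]$ gives $G_1-G_0=[\Omega^*,\Omega]$. This matrix is hermitian and Hamiltonian, so it maps $E_+$ into $E_-$. Hence $JG_0$ and $JG_1$ have the same compression $K$ to $E_+$.

For $j=0,1$, factor $JG_j=V_j^*D_jV_j$ with $V_j\in\mathbb C^{r\times n}$ of rank $r$ and $D_j$ invertible. Let $r_j$ be the rank of $V_j|_{E_+}$. Sylvester's rank inequality gives $\operatorname{rank}K\ge2r_j-r$ for both $j$, and so $\operatorname{rank}K\ge r_0+r_1-r$. The spaces $E_+\cap\ker G_j$ have dimensions $d-r_j$ and both lie in $\ker K$. Therefore
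$$\dim\mathcal N_+\ge(d-r_0)+(d-r_1)-(d-r_0-r_1+r)=d-r.$$
The same argument applies to $E_-$. ∎

We can now state the main result.

**Theorem 2.3.** *For every symplectic $A$, each stationary point of (1.1) with $\|\Omega\|_F\le\pi\sqrt2$ has rank at most 4.*

*Proof.* If $\gamma\ne0$, apply Proposition 2.2 to $\Omega$ and $G/\gamma$. If $\gamma=0$, then $d\exp_{\Omega^*}(G)=0$, while $G\ne0$ by (1.3). The observation following Lemma 1.1 then shows that $\Omega$ has rank 2. ∎

### 2.3. Sharpness

**Theorem 2.4.** *Let $n\ge6$, and let the symplectic matrix $A$ have a simple eigenvalue $\lambda_0$ with $|\lambda_0|\ne1$. Let $x,y$ be its unit left and right eigenvectors, with $c=x^*y>0$. For every*
$$\varepsilon>\varepsilon_1:=\frac\pi c\sqrt{2+2|y^*Jx|^2}$$
*there is a stationary point of (1.1) of norm $\varepsilon$ and rank $n$. If $A$ is normal, then $\varepsilon_1=\pi\sqrt2$.*

*Proof.* The vector $z=Jx$ is an eigenvector of $A$ for $1/\bar\lambda_0$. Both $y$ and $z$ are neutral, and $z^*Jy=c=-y^*Jz$. Thus $\mathcal V=\operatorname{span}\{y,z\}$ and its $J$-orthogonal complement $\mathcal V'$ are complementary $A$-invariant subspaces. Let $Q$ be the projection onto $\mathcal V'$ along $\mathcal V$, and set
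$$\Omega_0=\frac\pi c(yy^*+zz^*)J.$$
The matrices $\Omega_0$, $iQ$ and $iI$ are Hamiltonian. Moreover,
$$\Omega_0y=\pi z,\qquad\Omega_0z=-\pi y,\qquad\Omega_0|_{\mathcal V'}=0,\qquad\|\Omega_0\|_F=\varepsilon_1.$$

Choose a small $s>0$ such that $-e^{-is}\lambda_0$ is not an eigenvalue of $A$ and
$$\|\Omega_0+isQ\|_F<\varepsilon,\qquad\|\Omega_0+isQ+i\pi I\|_F\ne\varepsilon.$$
The last condition excludes at most two values of $s$. Then choose $\theta>0$ so that $\Omega=\Omega_0+isQ+i\theta I$ has norm $\varepsilon$. Its eigenvalues $i(\theta\pm\pi)$ and $i(\theta+s)$ are nonzero, so it has rank $n$.

The matrix
$$e^\Omega A=e^{i\theta}\big((-A|_{\mathcal V})\oplus e^{is}A|_{\mathcal V'}\big)$$
has the simple eigenvalue $-e^{i\theta}\lambda_0$, again with eigenvectors $x,y$. The matrix $G^*=\frac12(yz^*+zy^*)J$ maps $y$ to $cy/2$, maps $z$ to $-cz/2$, and vanishes on $\mathcal V'$. It therefore anticommutes with $\Omega_0$ and commutes with $Q$. Hence
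$$\big(d\exp_{\Omega^*}(G)\big)^*=\int_0^1e^{-t\Omega}G^*e^{t\Omega}\,dt=G^*\int_0^1e^{2t\Omega_0}\,dt=0.$$
Also $\langle G,\Omega\rangle=\langle d\exp_{\Omega^*}(G),\Omega\rangle=0$. So $\gamma=0$ and $\Omega$ is stationary.

If $A$ is normal, then $x=y$, which gives $c=1$ and $y^*Jx=0$. ∎

## 3. Perturbations of arbitrary size

Theorem 2.4 rules out a dimension-independent rank bound for all stationary points when $\varepsilon>\pi\sqrt2$. For regular stationary points such a bound exists. Put
$$r(\varepsilon)=\min\Big\{4\Big\lceil\frac{\varepsilon}{\pi\sqrt2}\Big\rceil,\ 150\lceil\varepsilon^{2/3}\rceil\Big\}.$$

### 3.1. Rank bounds

**Proposition 3.1.** *Let $\varepsilon>0$. If the Hamiltonian matrices $\Omega,G$ satisfy (2.1), with $\operatorname{rank}G\le2$ and $\|\Omega\|_F\le\varepsilon$, then $\operatorname{rank}\Omega\le r(\varepsilon)$.*

*Proof.* Let $m=\lceil\varepsilon/(\pi\sqrt2)\rceil$. Splitting the integral in (2.1) into $m$ equal parts gives
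$$\frac\Omega m=d\exp_{\Omega^*/m}\Big(\frac1{m^2}\sum_{j=0}^{m-1}G_{j/m}\Big).$$
The sum is Hamiltonian of rank at most $2m$. Proposition 2.2 yields $\operatorname{rank}\Omega\le4m$.

For the second bound, let $R=\lceil\varepsilon^{2/3}\rceil$. We proceed in four steps.

*(i) Removing large eigenvalues.* Counted with multiplicity, at most $\varepsilon^2/R^2\le R$ eigenvalues of $\Omega^*$ have modulus larger than $R$. A Schur decomposition thus provides a matrix $V$ with at least $n-R$ orthonormal columns such that $-\Omega^*V=VT$, where $T$ is upper triangular with diagonal entries of modulus at most $R$.

Set $H=V^*J\Omega V$ and $M=V^*JGV$. Since $Je^{t\Omega^*}=e^{-t\Omega}J$, equation (2.1) gives
$$H=\int_0^1e^{tT^*}Me^{tT}\,dt=\varphi(\mathcal L)M,\qquad\mathcal LZ=T^*Z+ZT,\qquad\varphi(z)=\frac{e^z-1}z.\tag{3.1}$$

*(ii) Powers of $T$.* Let $N$ be the entrywise absolute value of the strictly upper triangular part of $T$. We use Gil's estimate $\|N^l\|_2\le\|N\|_F^l/\sqrt{l!}$ [Gi03]. To recall its proof, let $\nu_i$ be the Euclidean norm of row $i$ of $N$. Iterating $|(Nv)_i|^2\le\nu_i^2\sum_{k>i}|v_k|^2$ gives
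$$\|N^l\|_2^2\le\sum_{i_1<\dots<i_l}\nu_{i_1}^2\cdots\nu_{i_l}^2\le\|N\|_F^{2l}/l!.$$
Entrywise comparison and the Cauchy–Schwarz inequality now yield
$$\|T^j\|_2\le\|(RI+N)^j\|_2\le(2R)^j\sum_{l\ge0}\frac{(\varepsilon/R)^l}{\sqrt{l!}}\le\sqrt2\,e^{R}(2R)^j.\tag{3.2}$$

*(iii) Approximating $\varphi$ with small relative error.* Factor $\varphi=qF$, where
$$q(z)=\prod_{k=1}^{4R}\Big(1+\frac{z^2}{4\pi^2k^2}\Big),\qquad F(z)=e^{z/2}\prod_{k>4R}\Big(1+\frac{z^2}{4\pi^2k^2}\Big).$$
We have $\sum_{k>4R}k^{-2}\le1/(4R)$, and $|1+\zeta|\ge e^{-2|\zeta|}$ for $|\zeta|\le\frac12$. It follows that $|F|\le e^{10R}$ on $|z|\le16R$, and $|F|\ge e^{-5R}$ on $|z|\le8R$.

Let $\widetilde F$ consist of the Taylor terms of $F$ of degree less than $29R$. Put $p=q\widetilde F$ and $\psi=1-\widetilde F/F=\sum_j\psi_jz^j$. Then $\deg p<37R$ and $p=(1-\psi)\varphi$. Cauchy's estimates give $|\psi|\le2^{1-29R}e^{15R}$ on $|z|\le8R$, and hence
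$$\sum_j|\psi_j|(4R)^j\le2^{2-29R}e^{15R}.\tag{3.3}$$

*(iv) Null vectors.* Consider the vectors $w=Vu\in E_\pm$ satisfying $MT^ju=0$ for $0\le j<37R$. They form a subspace of codimension at most $R+74R=75R$ in $E_\pm$. We show that $\Omega w=0$ for each of them.

By (1.2), $Hu=\pm iTu$. By the choice of $u$, $(p(\mathcal L)M)u=0$. The spectrum of $\mathcal L$ lies in $|z|\le2R$, so (3.1) implies
$$Hu=\sum_j\psi_j(\mathcal L^jH)u,\qquad(\mathcal L^jH)u=\sum_{k=0}^j\binom jk(T^*)^{j-k}HT^ku.$$
For $k=0$ use $\|Hu\|=\|Tu\|$. For $k\ge1$ use $\|HT^ku\|\le\varepsilon\|T^{k-1}\|_2\|Tu\|$. Together with (3.2) and $\varepsilon/(2R)\le e^R$, these give
$$\|(\mathcal L^jH)u\|\le2e^{3R}(4R)^j\|Tu\|.$$
By (3.3), therefore, $\|Tu\|\le2^{3-29R}e^{18R}\|Tu\|$. The factor is less than 1 because $e^{18}<2^{26}$. Thus $Tu=0$, and $\Omega w=0$ by (1.2). Adding the two codimensions gives $\operatorname{rank}\Omega\le150R$. ∎

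### 3.2. Extremizers

**Theorem 3.2.** *Let $A$ be symplectic and $\varepsilon>0$.*

1. *Every regular stationary point of norm $\varepsilon$ has rank at most $r(\varepsilon)$.*
2. *Suppose that $\Omega$ locally maximizes the modulus of a simple non-unimodular eigenvalue of $e^\Omega A$ among Hamiltonian matrices of norm at most $\varepsilon$. Then $\Omega$ is a stationary point of norm $\varepsilon$ with $\gamma>0$, and so has rank at most $r(\varepsilon)$.*
3. *Every point of $\widetilde\Lambda_\varepsilon(A)$ is an eigenvalue of $e^\Omega A$ for some Hamiltonian $\Omega$ with $\|\Omega\|_F\le\varepsilon$ and $\operatorname{rank}\Omega\le r(\varepsilon)$.*

*Proof.* Statement 1 is Proposition 3.1 applied to $G/\gamma$.

For statement 2, the gradient of $\log|\lambda|$ with respect to $\Omega$ is $d\exp_{\Omega^*}(G)/c$. If it is nonzero, the claim follows from the first-order conditions on a ball.

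Suppose that it vanishes. Then $\Omega\ne0$ and $\langle G,\Omega\rangle=0$. Taking adjoints and conjugating by $e^\Omega$ shows that $G^*$ belongs to
$$\mathcal K=\{Z\text{ Hamiltonian}:\ d\exp_\Omega(Z)=0\}.$$
The map $Z\mapsto[Z,\Omega]$ preserves $\mathcal K$. It is injective there, because $d\exp_\Omega$ fixes every matrix commuting with $\Omega$. Hence $[Z,\Omega]=G^*$ for some $Z\in\mathcal K$. This $Z$ commutes with $e^\Omega$, since $e^\Omega Ze^{-\Omega}-Z=[\Omega,d\exp_\Omega(Z)]=0$.

The Hamiltonian matrices $\Omega_s=e^{sZ}\Omega e^{-sZ}=\Omega+sG^*+O(s^2)$ thus satisfy $e^{(1+t)\Omega_s}=e^{t\Omega_s}e^\Omega$. By Lemma 1.1(a) and (1.3), replacing $\Omega$ by $(1+t)\Omega_s$ changes $\log|\lambda|$ by
$$\tfrac c2\,ts+O(|t|s^2+t^2).$$
This is positive for $t=\operatorname{sign}(s)|s|^{3/2}$ and small $s\ne0$. Write $\|\Omega_s\|_F=\|\Omega\|_F+\nu s+O(s^2)$. Take $s<0$ if $\nu\ge0$, and $s>0$ if $\nu<0$. In both cases $\|(1+t)\Omega_s\|_F<\|\Omega\|_F$, contradicting local maximality.

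For statement 3, let $e^{\Omega}Ay=\lambda y$ with $y\neq0$ and $\|\Omega\|_F\le\varepsilon$. Let $Z_k$ minimize
$$\|Z\|_F^2+k\|e^ZAy-\lambda y\|^2$$
over Hamiltonian $Z$. Put $v_k=e^{Z_k}Ay$. Comparison with $\Omega$ gives $\|Z_k\|_F\le\varepsilon$ and $v_k\to\lambda y$ as $k\to\infty$. The first-order condition is
$$Z_k=d\exp_{Z_k^*}\big(k\,\Pi((\lambda y-v_k)v_k^*)\big).$$
By Proposition 3.1, $\operatorname{rank}Z_k\le r(\varepsilon)$. Any accumulation point of $(Z_k)$ has the required properties. ∎

### 3.3. Illustrative example

The exponent $2/3$ in statement 1 cannot be lowered. For $\ell>0$ and $j=1,\dots,d$, let $\omega_j=\ell+\pi i(2j-d-1)$. Put
$$D=\operatorname{diag}(\omega_j),\qquad p=(\omega_1,\dots,\omega_d)^T,\qquad q=(1,\dots,1)^T,$$
so that $p^*q=d\ell>0$. With $F=I+qp^*/(d\ell)$, define
$$A=\begin{pmatrix}F&0\\0&F^{-*}\end{pmatrix},\qquad\Omega=\begin{pmatrix}D&0\\0&-D^*\end{pmatrix}.$$
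Then $A$ is symplectic and $\Omega$ is Hamiltonian. Since $e^D=(-1)^{d-1}e^\ell I$, the matrix $e^\Omega A$ has a simple dominant eigenvalue of modulus $2e^\ell$, with left and right eigenvectors $\binom p0$ and $\binom q0$. Hence $G$ is a positive multiple of $\operatorname{diag}(pq^*,-qp^*)$.

The off-diagonal entries of $e^{tD^*}pq^*e^{-tD^*}$ integrate to zero over $[0,1]$, and its diagonal is $D$. The lower block is determined by the Hamiltonian structure. So $\Omega$ is a stationary point with $\gamma>0$, and
$$\operatorname{rank}\Omega=2d,\qquad\|\Omega\|_F^2=2d\ell^2+\tfrac23\pi^2d(d^2-1).$$
Given $\varepsilon\ge3$, take the largest $d$ with $\frac23\pi^2d^3\le\varepsilon^2$ and adjust $\ell$. This produces a regular stationary point of norm $\varepsilon$ and rank greater than $\varepsilon^{2/3}-2$. With $d=3$ we obtain one of rank 6 for every $\varepsilon>4\pi$.

**Remark 3.1.** These examples are not claimed to be local maximizers. We do not decide whether local maximizers can have rank greater than 4 when $\varepsilon>\pi\sqrt2$, nor whether regular stationary points can when $\pi\sqrt2<\varepsilon\le4\pi$.

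## 4. Stability distances

At a solution of (A) or (B), the relevant eigenvalue lies on the unit circle and may be multiple, so (1.1) is not available. Proposition 2.2 still applies, since it makes no assumption on eigenvalues.

As in Krein's stability theory [YS75], the constraint in (B) holds exactly when $B=e^\Omega A$ has a neutral eigenvector. Necessity follows by taking limits of unit eigenvectors. Conversely, let $y$ be a neutral unit eigenvector and $\zeta\in\mathbb C$. The Hamiltonian matrix
$$Z_\zeta=2\Pi(\zeta yy^*)\quad\text{satisfies}\quad Z_\zeta y=\zeta y.\tag{4.1}$$
Passing from $B$ to $e^{Z_\zeta}B$ multiplies the eigenvalue by $e^\zeta$, which proves sufficiency.

**Theorem 4.1.** *For every admissible symplectic matrix $A$, the minimum in each of the problems (A) and (B) is attained and is at most $\pi$. Every minimizer has rank at most 2.*

*Proof.* The feasible sets are closed. For the first claim it therefore suffices to find feasible matrices of norm at most $\pi$.

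*The bound for (A).* Let $w\in E_+$ be a unit vector. The Cayley transform $(I+A)(I-A)^{-1}$ is Hamiltonian, so $w^*(I+A)(I-A)^{-1}w=i\tau$ with $\tau$ real. For the Hamiltonian matrix $\Omega=i\theta ww^*$,
$$\det(I-e^\Omega A)=\det(I-A)\Big(1-(e^{i\theta}-1)\frac{i\tau-1}2\Big).$$
This vanishes if $e^{i\theta}=(i\tau+1)/(i\tau-1)$, which holds for some $\theta\in[-\pi,\pi]$.

*The bound for (B).* Let $y\ne0$ be neutral. Then $Ay$ is neutral too. The components of a neutral vector in $E_+$ and $E_-$ have equal norms. Let $a_\pm$ and $b_\pm$ be the normalized components of $Ay$ and $y$. Two closed half circles always meet, so there is a unimodular $\zeta$ with $\operatorname{Re}(\zeta a_\pm^*b_\pm)\ge0$ for both signs.

There is a skew-hermitian $\Theta_\pm$ on $E_\pm$ with $e^{\Theta_\pm}a_\pm=\zeta b_\pm$ and $\|\Theta_\pm\|_F\le\pi/\sqrt2$. Indeed, if the two vectors are parallel, rotate their common line by an angle of at most $\pi/2$. Otherwise, the special unitary map of their span that takes $a_\pm$ to $\zeta b_\pm$ has nonnegative trace, and hence eigenvalues $e^{\pm i\vartheta}$ with $|\vartheta|\le\pi/2$.

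Now $\Theta=\Theta_+\oplus\Theta_-$ is Hamiltonian, $\|\Theta\|_F\le\pi$, and $y$ is an eigenvector of $e^\Theta A$.

*Optimality conditions.* Let $\Omega\ne0$ be a minimizer of either problem, and put $B=e^\Omega A$. Since $\|\Omega\|_F<\pi\sqrt2$, the map $d\exp_\Omega$ is invertible. For small Hamiltonian $Z$ we can thus write $e^ZB=e^{\Omega(Z)}A$, with $\Omega(Z)$ Hamiltonian and
$$\tfrac12\|\Omega(Z)\|_F^2=\tfrac12\|\Omega\|_F^2+\langle G,Z\rangle+O(\|Z\|_F^2),\qquad G:=d\exp_{\Omega^*}^{-1}(\Omega)\ne0.\tag{4.2}$$
By Proposition 2.2, it remains to show that the hermitian matrix $M=JG$ has rank 1.

Let $y$ be any unit eigenvector of $B$ that certifies feasibility. If $Z$ is Hamiltonian and $Zy=0$, then $e^{tZ}B$ satisfies the constraint for all real $t$, so $\langle G,Z\rangle=0$. Taking $JZ=vv^*$ gives
$$v^*Mv=0\quad\text{for all }v\perp y,\qquad\text{hence}\qquad M=yz^*+zy^*\ \text{ for some }z.\tag{4.3}$$

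*The rank for (A).* Let $\lambda$ be the unimodular eigenvalue belonging to $y$. If its eigenspace had dimension at least 2, every $v$ would be orthogonal to one of its eigenvectors, and (4.3) would give $M=0$. So the eigenspace is a line.

Choose a unimodular $\mu$ outside the spectrum of $B$. For symplectic $B'$ near $B$, the matrix
$$\mathcal C(B')=J\Big((\mu I+B')(\mu I-B')^{-1}-\frac{\mu+\lambda}{\mu-\lambda}I\Big)$$
is hermitian and has kernel $\ker(B'-\lambda I)$. Thus 0 is a simple eigenvalue of $\mathcal C(B)$. Since $y^*JB=\lambda y^*J$, the derivative of this eigenvalue along $e^{tZ}B$ is
$$\frac{2\mu\lambda}{(\mu-\lambda)^2}\,y^*JZy.$$
This is a nonzero real linear functional of $Z$. The symplectic matrices near $B$ with eigenvalue $\lambda$ therefore form a smooth hypersurface, all of whose points satisfy the constraint. Lagrange's rule and (4.2) show that $M$ is a multiple of $yy^*$.

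*The rank for (B).* Suppose that $M$ has rank 2. By (4.3), it is indefinite, its range is $\operatorname{span}\{y,z\}$, and this range contains every neutral eigenvector of $B$. The directions (4.1) preserve the constraint, so
$$0=\langle G,Z_\zeta\rangle=2\operatorname{Re}(\zeta z^*Jy)\qquad\text{for all }\zeta\in\mathbb C.$$
Hence $z^*Jy=0$, and consequently
$$\tilde y^*Jy=0\quad\text{for every neutral eigenvector }\tilde y\text{ of }B.\tag{4.4}$$

We contradict (4.4) by means of a definite perturbation, a device from Krein's theory. As $M$ is indefinite, there is a positive definite $P$ with $\langle M,P\rangle=0$. Set
$$B(s)=\exp(sJ^TP-\kappa s^2G)\,B.$$
For a sufficiently large fixed $\kappa$, formula (4.2) shows that $B(s)$ corresponds to a perturbation of norm less than $\|\Omega\|_F$ for all small real $s\ne0$. So $B(s)$ has no neutral eigenvector.

Its eigenvalues are therefore unimodular. They are also semisimple, because the eigenvector in a nontrivial Jordan chain is neutral. The arguments of the eigenvalues are Puiseux series in $s$, all of whose branches are real for both signs of $s$. As in the proof of Rellich's theorem [Ka76, Sect. II.6.1], this excludes fractional powers. The eigenvalues $\lambda_j(s)$ are thus analytic at 0.

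For small $s\ne0$, distinct branches do not meet. A unit eigenvector $v$ for $\lambda_j(s)$ can then be continued differentiably by the spectral projection. Differentiating the eigenvalue equation and multiplying by $v^*J$ gives
$$\lambda_j'(s)\,v^*Jv=\lambda_j(s)\big(v^*Pv+O(s)\big).$$
Hence $|v^*Jv|$ is bounded away from 0, uniformly in $s$ and $v$.

Choose a $J$-orthogonal basis of unit eigenvectors of $B(s)$, and let $s\to0$ along a subsequence. The limit is a $J$-orthogonal basis of non-neutral eigenvectors of $B$. In particular, the eigenspace containing $y$ contains a vector $v$ with $v^*Jy\ne0$. For a suitable $\zeta$, the eigenvector $\tilde y=v+\zeta y$ is neutral, while $\tilde y^*Jy=v^*Jy\ne0$. This contradicts (4.4). ∎

Since $\pi<\pi\sqrt2$, Theorem 2.3 covers every $\varepsilon$ up to either stability distance, and an interval beyond it, whatever the dimension and conditioning of $A$.
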